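# How Many Outcomes Are Enough? Limits of Shared Variable Selection with Mixed-Type Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies that record many outcomes on the same subjects often pool them to find weak shared predictors. We determine how far such pooling can go when each outcome is an unknown monotone transformation of a smooth function plus noise. With $n$ subjects, $T$ tasks, a uniform design, $d\ge3$ shared predictors and Hölder smoothness $\beta\le(d-1)/2$, the smallest recoverable predictor importance is, up to logarithmic factors,
$$\big(n^2\min\{T,\;n^{4\beta/(d-1)}\}\big)^{-2\beta/(4\beta+d)}.$$
A rank-based procedure attains this rate, and binary outcomes are least favorable. For logistic errors and $\beta\le1$, outcomes with three ordered levels move the saturation point from $n^{4\beta/(d-1)}$ to $n^{8\beta/d}$, and continuous outcomes do no better. Dichotomization therefore leaves the exponent unchanged when there are few tasks, but costs a power of $n$ when there are many.

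## 1 Introduction

In many biomedical studies, recording another outcome is much cheaper than recruiting another subject. The outcomes may be diagnoses, severity grades or laboratory values, and they may depend on the same few predictors. A predictor that is too weak to be found from one outcome can then become visible in a joint analysis.

Li, Wang, Zhang and Ma (2026) proposed a multitask transformation model for this setting, together with a rank criterion that treats all outcome types alike. They gave conditions for consistent variable selection by a penalized network, and noted that their bound can improve on separate analyses as the number of tasks $T$ grows. Their selection conditions require $T=o(\sqrt n)$ and do not quantify how weak a predictor may be. This raises two questions. Can outcomes substitute for subjects indefinitely? If not, does the limit depend on the outcome type?

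Sharp results on multitask learning have mostly concerned linear structure. For example, Lounici et al. (2009) studied the group Lasso, and Kolar, Lafferty and Wasserman (2011) showed that the squared signal needed to recover a dense row of normal means decreases like $T^{-1/2}$. Recent minimax results cover jointly sparse coefficients (Lim and Kolar, 2026) and shared subspaces (Cai, Chakraborty and Kpotufe, 2026). The closest work to ours is Comminges and Dalalyan (2012). They found the separation rate for nonparametric variable selection with one task in Gaussian white noise, and its exponent is that of signal detection (Ingster and Suslina, 2003).

A white noise model does not capture the fact that all tasks are observed at the same $n$ points. Common designs are known to limit the estimation of mean curves (Cai and Yuan, 2011). Random designs also contain unusually close pairs of points, which are central to nonparametric variance estimation (Shen et al., 2020; Aronow and Lopatto, 2026; Dobriban et al., 2026). To our knowledge, the effect of either feature on nonparametric selection with many outcomes has not been determined.

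In this work, we find the minimax selection threshold, up to logarithmic factors, with no restriction on $T$. The gain from additional tasks stops at a polynomial number of tasks, and that number depends on the outcome type. The main step is a lower bound that holds for arbitrarily many binary tasks, even when the link is known.

## 2 Method

### 2.1 Model and Predictor Importance

We observe $n$ independent copies $(x_i,y_{1i},\ldots,y_{Ti})$ of $(X,Y_1,\ldots,Y_T)$, where $X\in[0,1]^p$ and
$$Y_t=\mathcal D_t\{f_t(X)+\epsilon_t\},\qquad t=1,\ldots,T.$$
As in Li et al. (2026), the $\mathcal D_t$ are unknown and nondecreasing, and $X,\epsilon_1,\ldots,\epsilon_T$ are mutually independent. Every $f_t$ depends only on $X_S$, for an unknown set $S$ of fixed, known size $d$. We average the importance measure of Comminges and Dalalyan (2012) over tasks:
$$I_{tj}=\mathbb E\operatorname{Var}\{f_t(X)\mid X_{-j}\},\qquad I_j=T^{-1}\sum_tI_{tj}.$$

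Write $D=d-1$ and $L=\lceil\log n\rceil$, and let $\ell$ be the largest integer strictly below the smoothness $\beta$. On $\mathbb R^T$ we use $\langle a,a'\rangle=T^{-1}\sum_ta_ta_t'$ and its norm $\|\cdot\|$. Distances between predictors are in the maximum norm. For dyadic $h=2^{-k}$, an $h$-cube is a cube of the regular grid with side $h$.

### 2.2 Rank-based Selection

Set aside $L$ *pilot* subjects. Divide the others into $L^2$ folds, each with four groups of size $N=\lfloor(n-L)/(4L^2)\rfloor$. For a pilot $o$, define
$$V_i=\{\operatorname{sgn}(y_{ti}-y_{to})\}_{t\le T}.$$
Given a set $A$ of $D$ predictors and $j\notin A$, write $Z=X_A$, $W=X_j$ and $\xi=(Z,W)$.

Let $r$ be the smallest dyadic number with $Nr^D\ge L^2$. In each fold, groups 3 and 4 give estimates $\hat m_1$ and $\hat m_2$ by least squares regression of $V$ on polynomials in $Z$ of degree at most $\ell$, separately on each $r$-cube $Q$. A fit is replaced by zero unless $Q$ holds at most $2Nr^D$ subjects of the group and $\sum_{Z_l\in Q}P(Z_l)^2\ge(N/2)\int_QP^2$ for all such polynomials $P$.

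Consider the functions of $(z,w)\in[0,1]^d$ that integrate to zero in $w$ and are, on each $h$-cube, polynomials of degree at most $\ell$ in each variable. Let $K_h$ be the kernel of the orthogonal projection onto this space. With $i$ in group 1 and $k$ in group 2, put
$$G_{ik}=\langle V_i-\hat m_1(Z_i),\,V_k-\hat m_2(Z_k)\rangle,\qquad U=N^{-2}\sum_{i,k}G_{ik}K_h(\xi_i,\xi_k),$$
$$\hat v=N^{-4}\sum_{i,k}G_{ik}^2\iint K_h\{(Z_i,w),(Z_k,w')\}^2\,dw\,dw'.$$
The fold *votes* if $U>2\sqrt{\hat v}$. We include $j$ in $\hat S$ if more than half of the folds vote for some common choice of $o$, $A$ and dyadic $h\in[1/n,1]$.

The use of two independent nuisance fits follows Newey and Robins (2018). Calibration by the known law of the tested predictor follows Candès et al. (2018).

### 2.3 A Refinement for Graded Outcomes

A third outcome level permits a different comparison. Set aside $L$ disjoint pilot pairs. For a pilot pair $(o,o')$, let $\alpha_{ti}=\mathbf 1(y_{ti}\le y_{to})$ and $\zeta_{ti}=\mathbf 1(y_{ti}\ge y_{to'})$. For a pair of subjects $e=(i,k)$, define
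$$\Phi_{te}=\alpha_{ti}\zeta_{tk}+\alpha_{tk}\zeta_{ti},\qquad \Omega_{te}=(1-\alpha_{ti})(1-\zeta_{tk})+(1-\alpha_{tk})(1-\zeta_{ti}),$$
with both set to zero if $y_{to}\ge y_{to'}$. Let
$$H(e,e')=\langle\Phi_e,\Omega_{e'}\rangle-\langle\Omega_e,\Phi_{e'}\rangle,$$
and let $|e|_A$ be the distance between $x_{i,A}$ and $x_{k,A}$.

From the remaining subjects, take two disjoint subsamples with independent Poisson$(n/4)$ sizes. Enough subjects are available except with probability at most $e^{-cn}$, in which case the output is arbitrary. For $|A|=d$ and dyadic $h\in[1/n,1]$, form $\mathcal E_a(A,h)$ by pairing the first two subjects of subsample $a$ in every $h$-cube of $X_A$ that contains at least two. A *family* is either a nonempty $\mathcal E_a(A,h)$ or a single pair from a subsample.

Reject a candidate set $A$ of size $d$ if, for some pilot pair and some families $\mathcal E$ and $\mathcal E'$ from the first and second subsamples,
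$$\frac1{|\mathcal E||\mathcal E'|}\sum_{e\in\mathcal E,\,e'\in\mathcal E'}H(e,e')>L\max_{e\in\mathcal E}|e|_A^{2\beta}+\frac{L}{\sqrt{T\min(|\mathcal E|,|\mathcal E'|)}}.\tag{1}$$
Set $\tilde S=\hat S$ if $|\hat S|=d$. Otherwise, let $\tilde S$ be any set that is not rejected, or an arbitrary set if all are rejected. Both procedures use the outcomes only through within-task comparisons.

## 3 Theoretical Properties

### 3.1 The Threshold for Mixed-Type Outcomes

The proofs of the results below are in Appendices A–C. Let $\mathcal H^\beta(B)$ consist of the functions whose derivatives of orders $0,\ldots,\ell$ are bounded by $B$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $B$.

**Assumption 1.** $X$ is uniform on $[0,1]^p$, and $3\le d<p\le n^{C_0}$.

**Assumption 2.** As a function of $X_S$, each $f_t$ belongs to $\mathcal H^\beta(B)$, where $0<\beta\le(d-1)/2$.

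**Assumption 3.** For each $t$, $\mathcal D_t(-B)<\mathcal D_t(B)$. The density $g_t$ of $\epsilon_t$ is at least $c_0>0$ on $[-2B,2B]$. This density and its first $\ell$ derivatives are continuous and bounded by $C_0$.

We take the constants so that the standard logistic density is allowed. No error moments are required. Let $\mathcal P(\kappa)$ be the class of models that satisfy these assumptions and have $\min_{j\in S}I_j\ge\kappa$. Define
$$\psi(T)=(n^2T)^{-2\beta/(4\beta+d)},\qquad T_2=n^{4\beta/(d-1)},\qquad T_3=n^{8\beta/d}.$$
Since $d\ge3$, we have $T_2<T_3$. All limits are as $n\to\infty$, uniformly in $T\ge1$ and $p$. The exponent $C_*$ is a sufficiently large constant that does not depend on $n$, $p$ or $T$.

**Theorem 1.** *Under Assumption 1, $\mathbb P(\hat S\subseteq S)\to1$. If $\kappa\ge L^{C_*}\psi(T\wedge T_2)$, then*
$$\sup_{\mathcal P(\kappa)}\mathbb P(\hat S\ne S)\to0.$$

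The bound improves with $T$ until $T=T_2$. The next result shows that no procedure can avoid this saturation.

**Theorem 2.** *Fix transformations $\mathcal D_1,\ldots,\mathcal D_T$ satisfying Assumption 3. Let $\mathcal P_{\mathcal D}(\kappa)$ be the subclass of $\mathcal P(\kappa)$ with these transformations and standard logistic errors. Every selector $\check S$ satisfies*
$$\sup_{\mathcal P_{\mathcal D}(\kappa)}\mathbb P(\check S\ne S)\ge\tfrac12-o(1)$$
*in each of the following cases.*

*(i) $\kappa\le L^{-C_*}\psi(T\wedge T_3)$.*

*(ii) $\mathcal D_t(u)=\mathbf 1(u>0)$ for all $t$, and $\kappa\le L^{-C_*}\psi(T\wedge T_2)$.*

The value $T_2$ has an informal explanation. Let $m(x)$ be the vector of mean outcomes. Averaging over tasks estimates $\langle m(x_i),m(x_k)\rangle$ with error $T^{-1/2}$, but only for $i\ne k$. The diagonal is corrupted, as in heteroskedastic principal component analysis (Zhang, Cai and Wu, 2022), and a binary response provides no unbiased estimate of its squared mean. The missing information must come from neighbors in the other $d-1$ predictors, at distance about $n^{-1/(d-1)}$. This leaves an error $n^{-2\beta/(d-1)}=T_2^{-1/2}$ that does not average out over tasks.

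### 3.2 The Threshold for Graded Outcomes

Fix $b\in(0,B)$. Call task $t$ *graded* if $\mathcal D_t(-B)<\mathcal D_t(-b)$ and $\mathcal D_t(b)<\mathcal D_t(B)$. This covers every strictly increasing transformation, and also three-level outcomes with one cut point inside each of these two intervals. Let $\mathcal P_3(\kappa)$ be the subclass of $\mathcal P(\kappa)$ with standard logistic errors and
$$\min_{j\in S}\;T^{-1}\sum_{t\text{ graded}}I_{tj}\ge\kappa.$$
The transformations remain unknown, and the other tasks may be binary.

**Theorem 3.** *If $\beta\le1$ and $\kappa\ge L^{C_*}\psi(T\wedge T_3)$, then*
$$\sup_{\mathcal P_3(\kappa)}\mathbb P(\tilde S\ne S)\to0.$$

The proof uses the proportional odds relation (McCullagh, 1980) at two different cut points, a device also used for panel data by Muris (2017). Here it yields an estimate of the squared distance between two subjects' target values, with no need for further neighbors. Combining the three theorems gives the following comparison.

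**Corollary 1.** *Up to powers of $\log n$, the minimax selection threshold is $\psi(T\wedge T_2)$ for $\mathcal P(\kappa)$ and for its binary logistic subclass. For $\beta\le1$ and logistic errors, it is $\psi(T\wedge T_3)$ for graded outcomes, whether they have three levels or are the untransformed responses $f_t(X)+\epsilon_t$. In the latter setting, dichotomizing $T>T_2$ outcomes at the latent value zero multiplies the threshold by*
$$\{(T\wedge T_3)/T_2\}^{2\beta/(4\beta+d)}.$$

For example, four predictors and Lipschitz target functions give the following thresholds.

| Outcome type | One task | Saturation point | Arbitrarily many tasks |
|---|---|---|---|
| Binary | $n^{-1/2}$ | $T=n^{4/3}$ | $n^{-5/6}$ |
| Three levels or continuous | $n^{-1/2}$ | $T=n^{2}$ | $n^{-1}$ |

When $d>4\beta+1$, binary outcomes saturate before there are as many tasks as subjects.

## 4 Discussion

For $T\le T_2$, all outcome types share one selection exponent, which supports treating them alike. Beyond $T_2$, further binary outcomes do not improve the exponent, whereas a third level can. Under the conditions of Theorem 3, further levels bring no additional polynomial gain.

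Several questions remain. First, the lower bounds apply to any model class that contains the uniform design, but our upper bounds use that design and the independence of the errors. Second, for graded outcomes with general errors or $1<\beta\le(d-1)/2$, we only place the threshold between $\psi(T\wedge T_3)$ and $\psi(T\wedge T_2)$. Smoothness above $(d-1)/2$ is not treated. Third, our procedures search over subsets of size $d$ and have unoptimized logarithmic factors. They are meant to establish the limits, and we make no claim that a penalized network attains them.

## Appendix A: Proof of Theorem 1

In all appendices, $n$ is large, and $c,C$ are positive constants that may change between occurrences. Exponents in $L^C$ do not depend on $C_*$. Put $q=2+d/(2\beta)$. Then
$$\psi(T)^q=\frac1{n^2T},\qquad n^{-2/d}=\psi(T_3)^{1/(2\beta)}\le\psi(T_2)^{1/(2\beta)}\le n^{-1/D}.\tag{2}$$
Other auxiliary notation is local to each appendix.

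**Step 1: false selections.** If $j\notin S$, the values of $W$ are independent of all other data. Given those data, the variables $K_h(\xi_i,\xi_k)$ are centered and uncorrelated, so $U$ has mean zero and variance $\hat v$. A fold therefore votes with probability at most $1/4$. The folds are independent given the pilots. Hoeffding's inequality and a union bound give
$$\mathbb P(\hat S\not\subseteq S)\le CL^2p^de^{-L^2/8}\to0.$$

**Step 2: an informative pilot.** Fix $j\in S$ and take $A=S\setminus\{j\}$. For a pilot $o$, let $\tau^-\le\tau^+$ be the possibly infinite endpoints of $\{u:\mathcal D_t(u)=y_{to}\}$. Given the pilot, $\mathbb E(V_t\mid X)=\mu_t\{f_t(X)\}$, where
$$\mu_t'(u)=g_t(\tau^+-u)+g_t(\tau^--u)$$
and an infinite endpoint contributes zero.

Call $t$ *good* if $f_t(x_o)+\epsilon_{to}\in[-B,B]$. This has probability at least $2Bc_0$. For a good task, Assumption 3 puts one endpoint in $[-B,B]$, so $\mu_t'\ge c_0$ on $[-B,B]$.

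The variable $T^{-1}\sum_{t\text{ good}}I_{tj}$ is at most $I_j$ and has mean at least $2Bc_0I_j$. It is thus at least $Bc_0I_j$ with probability at least $Bc_0$. With probability tending to one, this occurs for one of the $L$ pilots. We condition on the pilots and use such a pilot from now on.

Put
$$m=(\mu_t\circ f_t)_{t\le T},\qquad\delta(z,w)=m(z,w)-\int m(z,w')\,dw',\qquad R=\|\delta(\xi)\|.$$
The coordinates of $m$ and $\delta$ belong to $\mathcal H^\beta(C)$, and $\mathbb ER^2\ge c\kappa$.

**Step 3: moments.** Write $V_i-\hat m_1(Z_i)=a_i+e_i$, where $a_i$ is the conditional mean given all predictors. Conditionally, $e_i$ has independent, centered and bounded coordinates.

By Bernstein's inequality, applied to the counts and the entries of the Gram matrices, no polynomial fit is replaced by zero except with probability $Cne^{-cL^2}$. Outside this event, $\hat m_1(z)=\sum_lw_l(z)V_l$. The weights reproduce polynomials of degree $\ell$, vanish outside the cube of $z$, and satisfy $|w_l|\le C/(Nr^D)$ and $\sum_l|w_l|\le C$. Hence, coordinatewise,
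$$a_i=\delta(\xi_i)-\sum_lw_l(Z_i)\delta(\xi_l)+O(r^\beta).$$
Since $a_i$ is always bounded, Jensen's inequality gives $\mathbb E\|a_i\|^4\le C(\mathbb ER^4+r^{4\beta})$. The same holds for the residuals in group 2, which are independent of those in group 1.

Define
$$M=\mathbb ER^4+r^{4\beta}+T^{-1},\quad v_h=\frac M{N^2h^d},\quad\theta_h=K_hm=K_h\delta,\quad s_h=\mathbb E\|\theta_h(\xi)\|^2.$$
We have
$$\mathbb E(G_{ik}^2\mid\text{predictors})\le\|a_i\|^4+\|a_k\|^4+C/T,\qquad\int K_h(x,x')^2dx'=K_h(x,x)\le Ch^{-d}.$$
Thus both $\mathbb E\hat v$ and $N^{-2}\mathbb E\{G_{ik}^2K_h(\xi_i,\xi_k)^2\}$ are at most $Cv_h$.

The projection $K_h$ annihilates functions of $z$. Given groups 3 and 4, $U$ is therefore a two-sample U-statistic with mean exactly $s_h$. The conditional mean of its kernel given subject $i$ is $\langle a_i+e_i,\theta_h(\xi_i)\rangle$. Since $\|\theta_h(x)\|^2\le K_h(x,x)s_h$, the Cauchy–Schwarz inequality gives
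$$\mathbb E\langle a_i+e_i,\theta_h(\xi_i)\rangle^2\le\mathbb E\{(\|a_i\|^2+C/T)\|\theta_h(\xi_i)\|^2\}\le CM^{1/2}h^{-d/2}s_h.$$
Hoeffding's decomposition now yields $\operatorname{Var}U\le C(v_h+s_h\sqrt{v_h})$. A fold consequently votes with probability tending to one if $s_h^2/v_h\to\infty$.

**Step 4: a suitable scale.** Let $\Psi=\max_hh^ds_h^2$, over dyadic $h\in[1/n,1]$. The projection onto all piecewise polynomials of degree at most $\ell$ in each variable commutes with integration in $w$. It therefore maps $\delta$ to $\theta_h$, and $\sup_x\|\delta(x)-\theta_h(x)\|\le Ch^\beta$.

For $Cn^{-\beta}\le u\le C$, choose $h$ with $h^\beta\asymp u$ for which this error is at most $u/2$. Markov's inequality gives
$$\mathbb P(R>u)\le\min(1,4s_h/u^2)\le\min(1,C\Psi^{1/2}u^{-q}).\tag{3}$$
As $R$ is bounded and $q>2$, integration gives $\mathbb ER^2\le C\Psi^{1/q}+Cn^{-2\beta}$. By (2), the last term is $o(\kappa)$. With $T'=T\wedge T_2$, it follows that
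$$\Psi\ge c\kappa^q\ge cL^{qC_*}/(n^2T').\tag{4}$$

Let $\gamma=2\beta/(D+2\beta)\le1/2$. The bound (3) is at most $C\Psi^\gamma u^{-2\gamma q}$, and $2\gamma q<4$ because $d>2$. Hence
$$\mathbb ER^4\le C\Psi^\gamma+Cn^{-4\beta}.$$
Since $(n^2T_2)^{1-\gamma}=n^2$ and $q(1-\gamma)\ge1$, (4) implies $\Psi^\gamma\le CL^{-C_*}n^2\Psi$. Also,
$$n^{-4\beta}+r^{4\beta}+T^{-1}\le CL^8/T'\le CL^{8-C_*}n^2\Psi.$$
At the maximizing scale, $s_h^2/v_h=N^2\Psi/M\ge cL^{C_*-12}\to\infty$. A majority of the folds thus vote with probability tending to one. A union bound over the $d$ elements of $S$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

Let $Z=(X_1,\ldots,X_D)$, and let $W$ be either $X_d$ or $X_{d+1}$. For each choice we construct a prior on functions of $(Z,W)$ that gives probability $1-o(1)$ to $\mathcal P_{\mathcal D}(\kappa)$. We show that the resulting data law $\mathbb P_1$ is within $o(1)$, in total variation, of a law $\mathbb P_0$ that does not depend on the choice of $W$. The two supports are then indistinguishable, which proves the theorem.

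### B.1 Part (i)

Take the indicator of the union of unit balls centered at a homogeneous Poisson process in $\mathbb R^d$. Convolve it with a smooth compactly supported density and subtract the mean. The resulting field $F$ is stationary, has a finite range of dependence, has uniformly bounded derivatives of each order, and satisfies $\mathbb EF(0)^2>0$.

Choose a dyadic $h$ with $h^{2\beta}\asymp\psi(T\wedge T_3)/L$. Let $f_t=c_1h^\beta F_t(\cdot/h)$ for independent copies $F_t$. Assumption 2 holds for small $c_1$. By the finite range of dependence, $I_{tj}/(c_1^2h^{2\beta})\to\mathbb EF(0)^2$ in mean for $j\in S$. Hence $\min_{j\in S}I_j\ge ch^{2\beta}\ge\kappa$ with probability tending to one, uniformly in $T$.

It suffices to treat the latent responses $f_t(x_i)+\epsilon_{ti}$ as observed. Let $g$ be the logistic density. By stationarity, $\bar g(u)=\mathbb Eg\{u-f_t(x)\}$ does not depend on $x$. Under $\mathbb P_0$, let all latent responses be independent with density $\bar g$, and independent of the design.

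Unless two subjects are within distance $Ch$ in $(Z,W)$, the two conditional laws given the design coincide. Thus $\operatorname{TV}(\mathbb P_1,\mathbb P_0)\le Cn^2h^d$, which tends to zero if $T\ge T_3$.

For $T<T_3$, take independent draws $f,f'$ from the prior for one task, and define
$$\Gamma=\int_{[0,1]^d}\int\frac{[g\{u-f(x)\}-\bar g(u)]\,[g\{u-f'(x)\}-\bar g(u)]}{\bar g(u)}\,du\,dx.$$
The inner integral is centered. It is bounded by $Ch^{2\beta}$ because $\log g$ is Lipschitz. The contributions of the $h^{-d}$ cubes split into a bounded number of classes of independent variables. Hoeffding's lemma and Hölder's inequality give $\mathbb Ee^{n\Gamma}\le\exp(Cn^2h^{4\beta+d})$.

Tasks are independent given the design. Using $\operatorname{KL}\le\log(1+\chi^2)$ for each task, and then Jensen's inequality over the design, we obtain
$$\operatorname{KL}(\mathbb P_1,\mathbb P_0)\le T\log\mathbb E(1+\Gamma)^n\le CTn^2h^{4\beta+d}\to0.\qquad∎$$

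### B.2 Two Auxiliary Constructions

The first is a smooth version of a superimposed code (Kautz and Singleton, 1964).

**Lemma 1.** *There is a family $\mathcal G_0\subset\mathcal H^\beta(1)$ of at most $L^C$ functions on $[0,1]^D$ with the following property. Suppose that two point sets, of sizes at most $4$ and $L$, are at distance at least $\rho\in[n^{-2},1]$. Then some $u=\lambda\phi$, with $\phi\in\mathcal G_0$ and $0<\lambda\le C\rho^{-\beta}$, equals one on the first set and zero on the second.*

*Proof.* It suffices to treat each of the $O(L)$ dyadic values $\rho\ge n^{-2}/2$. Take a smooth lattice partition of unity with $O(\rho^{-D})$ members, supports of diameter less than $\rho$, and overlap at most $C_1$. Every partial sum belongs to $\mathcal H^\beta(C\rho^{-\beta})$.

We need a partial sum that includes at most $4C_1$ specified members and excludes at most $C_1L$ others. Including each member independently with probability $1/L$ achieves this with probability at least $cL^{-4C_1}$. There are at most $e^{CL^2}$ specifications. Thus, with positive probability, $L^{4C_1+3}$ independent draws meet all of them. Normalize the resulting sums. ∎

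**Lemma 2.** *Let $\tau=(L+1)^{-10}$. For $k\in\{2,4\}$, there is a function $\varphi_k:[-1,1]\to[-1,1]$ such that*
$$\tfrac12\int_{-1}^1a^i\varphi_k(a)\,da=\tau\mathbf 1(i=k),\qquad0\le i\le L.$$

*Proof.* With $P_i$ the Legendre polynomials, take $\varphi_k=(\tau/k!)\sum_{i\le L}(2i+1)P_i^{(k)}(0)P_i$. Orthogonality gives the identity. The bound follows from $|P_i|\le1$ and Markov's polynomial inequality, which gives $|P_i^{(k)}|\le i^{2k}$ on $[-1,1]$. ∎

### B.3 Part (ii)

By part (i), we may assume $T>T_2$. Choose dyadic $r$ and $h$ with
$$2^{-D}<nr^D\le1,\qquad h^{2\beta}\asymp L^{1-C_*}\psi(T_2).$$
Put $\varepsilon=h/r$ and $\eta=n^2h^d\varepsilon^{4\beta}$. By (2), $\varepsilon\to0$ and $\eta\le CL^{1-C_*}$.

A *cell* is an $r$-cube in $Z$, with rescaled coordinate $\tilde z\in[0,1]^D$. A *box* is an $h$-cube in $(Z,W)$ on which $\tilde z\in[1/4,3/4]^D$. A *collision* is a pair of subjects in the same box. Fix a smooth $\chi$, compactly supported in $(0,1)^D$ and equal to one on $[1/4,3/4]^D$. Define
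$$\mathcal G=\{\chi\cdot(\phi\pm\phi')/2:\ \phi,\phi'\in\mathcal G_0\}.$$

**Step 1: the priors.** Independently for each cell, draw a vector $\omega=(\omega_{\phi,k})$ indexed by $\mathcal G\times\{2,4\}$. Its coordinates are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. This vector is shared by all tasks.

Given these vectors, define $m_t$ independently for each task and cell by tossing a fair coin.

- **Heads.** Choose $(\phi,k)$ uniformly, draw $a$ from the density $(1+\omega_{\phi,k}\varphi_k)/2$ on $[-1,1]$, and set $m_t=c_1r^\beta a\,\phi(\tilde z)$.
- **Tails.** Under $\mathbb P_0$, set $m_t=0$. Under $\mathbb P_1$, set $m_t=\pm c_1h^\beta\zeta$ on each box, with independent uniform signs, and zero elsewhere. Here $\zeta$ is a fixed nonzero smooth bump with values in $[0,1]$, rescaled to have compact support inside the box.

Let $f_t=2\operatorname{artanh}m_t$, so that $\mathbb E(2Y_t-1\mid X)=m_t$. The pieces vanish near their boundaries, so Assumption 2 holds for small $c_1$. The law $\mathbb P_0$ does not depend on the choice of $W$.

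The importance $I_{tj}$ is the squared distance from $f_t$ to the functions that do not depend on $x_j$. It is at least the sum of the corresponding squared distances within boxes. Under $\mathbb P_1$, each tails cell thus contributes at least $ch^{2\beta}r^D$, for every $j\in S$. With probability tending to one, at least a quarter of all coins show tails, and then $\min_{j\in S}I_j\ge ch^{2\beta}\ge\kappa$.

**Step 2: regular designs.** Call the design *regular* if every cell has at most $L$ subjects, no two of them within rescaled distance $n^{-2}$, and no three disjoint collisions. The first two conditions fail with probability at most $Cn/L!+Cn^{1-2D}=o(1)$.

The expected number of $k$-tuples of disjoint collisions in one cell is at most $\nu^k$, where
$$\nu=n^2r^Dh^d\le\varepsilon^D\le\varepsilon^{2\beta}.\tag{5}$$
The third condition therefore fails with probability at most $r^{-D}\nu^3\le\eta=o(1)$.

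**Step 3: reduction to moments.** Fix a regular design. The responses in different cells are independent. In one cell, given $\omega$, the $T$ binary response vectors are independent and identically distributed. Their common law is determined by the moments
$$M_J=\mathbb E\Big\{\prod_{i\in J}m_t(x_i)\,\Big|\,\omega\Big\},$$
where $J$ ranges over nonempty sets of *distinct* subjects in the cell. This is where binary outcomes are essential.

By Lemma 2, $M=M^0+\Lambda\omega$ under $\mathbb P_0$, and $M=M^0+\Lambda\omega+\Gamma$ under $\mathbb P_1$. Here $M^0$ and $\Gamma$ do not depend on $\omega$, and
$$(\Lambda\omega)_J=\frac{\tau(c_1r^\beta)^{|J|}}{4|\mathcal G|}\sum_{\phi\in\mathcal G}\omega_{\phi,|J|}\prod_{i\in J}\phi(\tilde z_i)\quad\text{for }|J|\in\{2,4\},$$
with $(\Lambda\omega)_J=0$ otherwise. Also, $|\Gamma_J|\le(c_1h^\beta)^{|J|}$. The random signs force $\Gamma_J=0$ unless $J$ is a disjoint union of collisions. By regularity, such a set has size two or four.

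Suppose that $\Gamma=\Lambda v$. Then the two response laws in the cell are the images of the laws of $\omega$ and $\omega+v$ under one Markov kernel. The square root of each coordinate density is Lipschitz and compactly supported. Therefore, *for every $T$*, the squared Hellinger distance between the two response laws is at most
$$C(1\wedge|v|^2),\tag{6}$$
where $|v|$ is the Euclidean norm.

**Step 4: solving $\Lambda v=\Gamma$.** For each $J$ with $\Gamma_J\ne0$, we construct $v^J$ such that $\Lambda v^J$ equals $\Gamma_J$ in coordinate $J$ and zero elsewhere. Let $\rho\le\rho'$ be the distances in $\tilde z$ from $J$ to the nearest and second nearest other subjects in the cell. Set a distance to one if that subject does not exist.

Lemma 1 gives a function $u$ equal to one on $J$ and zero at the other subjects. Since $\chi=1$ on $J$, we have $\prod_{i\in J'}(\chi u)(\tilde z_i)=\mathbf 1(J'=J)$ whenever $|J'|=|J|$. As $\chi u$ is a multiple of an element of $\mathcal G$, this gives a solution with
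$$|v^J|\le L^C(\varepsilon/\rho)^{\beta|J|}.\tag{7}$$

If $|J|=2$ and $\rho'>2\rho$, we improve on (7). Let $u'$ equal one on $J$ and its nearest neighbor, and zero at the remaining subjects. Lemma 1 applies with separation $\rho'/2$. The symmetric kernel
$$u\otimes u'+u'\otimes u-u'\otimes u'$$
equals one at $J$ and zero at every other pair of distinct subjects. Multiplication by $\chi\otimes\chi$ preserves this property. By polarization, the product is a combination of three kernels $\phi\otimes\phi$ with $\phi\in\mathcal G$ and coefficients bounded by $C(\rho\rho')^{-\beta}$.

If $|J|=2$ and $\rho'\le2\rho$, we use (7) directly. If $|J|=4$, we use (7) together with $1\wedge x^2\le x^{1/2}$. In all cases,
$$1\wedge|v^J|^2\le L^C(\rho\rho')^{-2\beta}\times\begin{cases}\varepsilon^{4\beta},&|J|=2,\\ \varepsilon^{2\beta},&|J|=4.\end{cases}\tag{8}$$
Put $v=\sum_Jv^J$. There are at most $L^4$ terms, so $1\wedge|v|^2\le L^4\sum_J(1\wedge|v^J|^2)$.

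**Step 5: averaging over the design.** For $l\notin J$, define
$$b_l=\mathbf 1(l\text{ is in the cell})\,\{\operatorname{dist}(\tilde z_l,J)\vee n^{-2}\}^{-2\beta}.$$
Given the predictors of the subjects in $J$, these variables are independent. Their means are at most $CLr^D$, because $2\beta\le D$. On regular designs,
$$(\rho\rho')^{-2\beta}\le1+\sum_lb_l+\sum_{l\ne l'}b_lb_{l'},$$
and the right side has conditional mean at most $CL^2$.

Let $\mathsf H^2$ be the squared Hellinger distance between the full response laws given the design. It is subadditive over cells. By (5), (6) and (8),
$$\mathbb E(\mathsf H^2\mathbf 1_{\text{regular}})\le L^Cr^{-D}(\nu\varepsilon^{4\beta}+\nu^2\varepsilon^{2\beta})\le2L^C\eta.$$
This tends to zero for large $C_*$. Finally,
$$\operatorname{TV}(\mathbb P_1,\mathbb P_0)\le\mathbb P(\text{not regular})+\{\mathbb E(\mathsf H^2\mathbf 1_{\text{regular}})\}^{1/2}\to0.\qquad∎$$

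## Appendix C: Proof of Theorem 3

By Theorem 1, it suffices to take $T>T_2$ and show that, with probability tending to one, $S$ is the only set not rejected. At a cost of $e^{-cn}$ in probability, we treat the subsamples as independent Poisson processes.

**Step 1: a distance identity.** Fix a pilot pair and a task with $y_{to}<y_{to'}$. There are finite $\tau_1\le\tau_2$ such that, almost surely, $\alpha_{ti}$ indicates a latent response below $\tau_1$ and $\zeta_{ti}$ indicates one above $\tau_2$.

Let $F_{ai}$ be the logistic distribution function at $\tau_a-f_t(x_i)$, and let $\lambda=e^{\tau_1-\tau_2}\le1$. Then $F_{1i}(1-F_{2i})=\lambda(1-F_{1i})F_{2i}$. Using this relation for both members of $e=(i,k)$ gives
$$\mathbb E_0\Phi_{te}-\lambda\mathbb E_0\Omega_{te}=(1-\lambda)(F_{1i}-F_{1k})(F_{2i}-F_{2k})=:\Delta_{te},$$
where $\mathbb E_0$ conditions on the pilots and predictors. Put $\Delta_{te}=0$ for the other tasks. We have $0\le\Delta_{te}\le\{f_t(x_i)-f_t(x_k)\}^2$. The unknown $\lambda$ cancels, task by task, in
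$$\mathbb E_0H(e,e')=\langle\Delta_e,\mathbb E_0\Omega_{e'}\rangle-\langle\mathbb E_0\Omega_e,\Delta_{e'}\rangle.$$

Call a graded task *good* if the latent responses of $o$ and $o'$ lie in $[-B-1,-B]$ and $[B,B+1]$, respectively. This has probability at least $c$. For a good task, $\tau_1\in[-B-1,-b]$ and $\tau_2\in[b,B+1]$. Hence $\mathbb E_0\Omega_{te'}\ge c$ and $\Delta_{te}\ge c\{f_t(x_i)-f_t(x_k)\}^2$. With $F=\{f_t\mathbf 1(t\text{ good})\}_{t\le T}$,
$$c\|F(x_i)-F(x_k)\|^2-C|e'|_S^{2\beta}\le\mathbb E_0H(e,e')\le C|e|_S^{2\beta}.\tag{9}$$
As in Step 2 of Appendix A, with probability tending to one, every $j\in S$ has a pilot pair for which $T^{-1}\sum_{t\text{ good}}I_{tj}\ge c\kappa$.

**Step 2: concentration.** The pairs in a family are disjoint. Changing one task's responses on one pair changes the left side of (1) by at most $C/(T|\mathcal E|)$ or $C/(T|\mathcal E'|)$, according to its family. By the bounded differences inequality, the deviation from the conditional mean exceeds the last term of (1) with probability at most $2e^{-cL^2}$.

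There are polynomially many choices of families and pilots, so we may exclude all these deviations. Then (9) shows that $S$ is not rejected. Any other set is rejected if some conditional mean exceeds twice its threshold in (1).

**Step 3: close pairs for a wrong set.** Fix $A\ne S$ of size $d$, choose $j\in S\setminus A$, and use the pilot pair supplied by Step 1. Obtain $X'$ from $X$ by independently redrawing the coordinates outside $A$, and put $R=\|F(X)-F(X')\|$. Then $R\le2B$ and $\mathbb ER^2\ge c\kappa$.

For $e=(i,k)\in\mathcal E_1(A,h)$, let $R_e$ be the value of $\|F(x_i)-F(x_k)\|$ after replacing $x_{k,A}$ by $x_{i,A}$. This replacement changes the value by at most $Bh^\beta$. If $nh^d\le1$ and $0\le\varphi\le1$, then $\sum_e\varphi(R_e)$ is a sum of independent $[0,1]$-valued variables, one for each cube, and
$$\mathbb E\sum_{e\in\mathcal E_1(A,h)}\varphi(R_e)\asymp n^2h^d\,\mathbb E\varphi(R).\tag{10}$$
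Whenever this mean is at least $L^2$, the sum is within a factor of two of it except with probability $2e^{-cL^2}$. This allows a union bound over $A$.

Write $T'=T\wedge T_3$, $\psi=\psi(T')$ and $h_0=\psi^{1/(2\beta)}$. By (2), $h_0\le n^{-1/D}$ and $n^2h_0^d=1/(T'\psi^2)\ge1$. Choose a dyadic $h\asymp L^2h_0$, and put $\nu=n^2h^d$ and $a_0^2=L^6/\sqrt{T'}$. Then
$$nh^d\to0,\quad h^{2\beta}\le CL^4\psi,\quad\nu\ge\frac{cL^6}{T'\psi^2},\quad a_0^2\ge L^6\psi,\quad\nu\psi\ge ca_0^2.$$
By the same concentration bound, we may assume that $\mathcal E_1(A,h)$ and $\mathcal E_2(S,h)$ both have size of order $\nu$.

**Step 4: diffuse signals.** Suppose that $\mathbb E(R\wedge a_0)^2\ge\mathbb ER^2/2$. Apply (10) with $\varphi(R)=(R\wedge a_0)^2/a_0^2$. The mean is at least $c\nu\kappa/a_0^2\ge cL^{C_*}$, so the average of $R_e^2$ over $\mathcal E_1(A,h)$ is at least $c\kappa$.

For the families $\mathcal E_1(A,h)$ and $\mathcal E_2(S,h)$, (9) gives a conditional mean of at least $c\kappa-CL^4\psi$. The threshold is at most $CL^5\psi$. Thus $A$ is rejected.

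**Step 5: concentrated signals.** Otherwise, $\pi(a)=\mathbb P(R>a)$ satisfies $\int_{a_0}^{2B}2a\,\pi(a)\,da\ge c\kappa$. Since $a_0\ge n^{-C}$, some $a\in[a_0,2B]$ has $a^2\pi(a)\ge c\kappa/L$. Using $a^2\ge\psi$ and $d/\beta\ge2$, we obtain
$$n^2a^{d/\beta}\pi(a)\ge c\,n^2h_0^d\,\kappa/(L\psi)\ge cL^{C_*-1}.\tag{11}$$

We also have $\pi(a/4)\ge ca^{d/\beta}$. Indeed, since $\pi(a)>0$, there are points $x^1,x^2$ with $x_A^1=x_A^2$ and $\|F(x^1)-F(x^2)\|>a$. Given the redrawn coordinates $w'$ of $X'$, one of these points, say $x^k$, satisfies $\|F(x^k)-F(x_A^1,w')\|>a/2$. By Hölder continuity, $R>a/4$ whenever $X_S$ is within $ca^{1/\beta}$ of $x_S^k$. This event has probability at least $ca^{d/\beta}$.

It follows that $\pi(a/4)^2\ge ca^{d/\beta}\pi(a)$. Let $h'$ be the largest dyadic number not exceeding $\min\{(a/L)^{1/\beta},n^{-1/d}\}$. By (11), for large $C_*$,
$$n^2(h')^d\,\pi(a/4)\ge c\min\{L^{C_*-1-d/\beta},\,L^{(C_*-1)/2}\}\ge L^3.$$
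Applying (10) at scale $h'$ yields a pair $e$ with $|e|_A\le h'$ and $R_e>a/4$.

Take any $e'\in\mathcal E_2(S,h)$. For the families $\{e\}$ and $\{e'\}$, (9) gives a conditional mean of at least $ca^2-CL^4\psi\ge ca^2/2$. The threshold is at most $a^2/L+L/\sqrt T\le2a^2/L$. Thus $A$ is again rejected. ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Cai, T., Chakraborty, A. and Kpotufe, S. (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Annals of Statistics* 39, 2330–2355.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society, Series B* 80, 551–577.

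Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Annals of Statistics* 40, 2667–2696.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kautz, W. H. and Singleton, R. C. (1964). Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory* 10, 363–377.

Kolar, M., Lafferty, J. and Wasserman, L. (2011). Union support recovery in multi-task learning. *Journal of Machine Learning Research* 12, 2415–2435.

Li, H., Wang, T., Zhang, S. and Ma, S. (2026). Deep multitask learning for mixed-type outcomes with shared sparsity. arXiv:2607.00995.

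Lim, S. and Kolar, M. (2026). Joint-sparse transfer learning for high-dimensional multi-output regression. arXiv:2609.30879.

Lounici, K., Pontil, M., Tsybakov, A. B. and van de Geer, S. (2009). Taking advantage of sparsity in multi-task learning. *Proceedings of the Conference on Learning Theory*.

McCullagh, P. (1980). Regression models for ordinal data. *Journal of the Royal Statistical Society, Series B* 42, 109–142.

Muris, C. (2017). Estimation in the fixed-effects ordered logit model. *Review of Economics and Statistics* 99, 465–477.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* 48, 3589–3618.

Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Annals of Statistics* 50, 53–80.
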